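# Sketching the Neural Tangent Kernel via Random Sign Flips

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zandieh, Han, Avron, Shoham, Kim and Shin proved that the Neural Tangent Kernel (NTK) of a depth-$L$ ReLU network has a randomized feature map with relative error $\varepsilon$, failure probability $\delta$ and dimension $O(\varepsilon^{-2}\log\frac1\delta)$, computable in near input-sparsity time. We give a short, self-contained proof of this theorem that uses no polynomial approximation and no tensor sketch. At each layer, our map flips the signs of some features and adds a Gaussian projection. Every feature therefore stays exactly normal, and one Chernoff bound supplies all the concentration needed. The runtime also improves, from $\widetilde O(L^{11}\varepsilon^{-6.7}+L^3\varepsilon^{-2}\,\mathrm{nnz}(x))$ to $\widetilde O(L^{5}\varepsilon^{-4}+L^2\varepsilon^{-2}\,\mathrm{nnz}(x))$.

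## 1 Introduction

Gradient descent on a very wide neural network behaves like regression with a fixed kernel, the NTK [2, 13]. On $n$ points, the kernel matrix alone has $n^2$ entries. For large datasets one would rather replace each point by a short feature vector whose inner products approximate the kernel.

The main theorem of Zandieh et al. [17, Theorem 1] provides such features for fully-connected ReLU networks. Two obstacles account for most of its proof. First, each layer multiplies two kernels, which amounts to a tensor product of feature vectors. They compress these products with the PolySketch of Ahle et al. [1], itself a tree of OSNAP and TensorSRHT transforms. Second, one of the two kernels involves $\arccos$, which is not Lipschitz. They control it by truncating Taylor series and bounding the sensitivity of the resulting polynomials.

In this paper we avoid both obstacles and prove the theorem from first principles.

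### 1.1 Overview of Our Contributions

- We realize the product of kernels by sign flips. One of the two factors is the covariance of a $\pm1$-valued random function, and an independent sign does not change the law of a centered normal variable. The features can thus be kept in their final dimension throughout, with no compression step (Lemma 6).

- We measure errors relative to the distance $1-\alpha$, where $\alpha$ is the cosine between two representations. In this variable, the two functions in the NTK recursion are increasing, concave and zero at the origin on the relevant ranges. Such functions cannot increase a relative error (Lemma 3).

- Together these observations give the full statement of [17, Theorem 1] with a smaller runtime (Theorem 1). All ingredients are proved in the appendices, including the lower bound on the kernel that turns additive error into relative error.

### 1.2 Related Works

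The sketch of [17] first appeared in Zandieh [16]. Han et al. [10] extended the approach to other activations, again through polynomials and PolySketch.

The construction closest to ours is the random feature map of Han et al. [9] and [17, Algorithm 2], which builds on Bietti and Mairal [3]. We keep its layout: a random ReLU network, together with a second vector that accumulates the NTK. That map sketches a tensor product at every layer. Its analysis uses width $\widetilde O(L^6/\varepsilon^4)$, which is too large to give the runtime of [17, Theorem 1].

Random hyperplane signs come from Goemans and Williamson [8] and Charikar [5], and ReLU random features from Cho and Saul [6]. Daniely et al. [7] exploited the fact that features of modulus one can be multiplied without growth. They also showed that the linear kernel on the sphere has no such features in dimension three or more. This does not hinder us, since each of our products has only one unbounded factor.

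Buchanan, Gilboa and Wright [4] used the fact that small angles fluctuate little in a random ReLU layer. Their martingale analysis of finite networks is much longer than our argument and achieves a better dependence of width on depth. Terjék and González-Sánchez [15] control cosines through distances and the law of cosines. Matzberger and Prochno [14] estimate a difference of two lengths more accurately than either length. Lemma 4 is an elementary estimate of this kind. The decay of angles and the linear growth of the NTK with depth are also known [4, 11, 12]; Lemma 2 gives the explicit form we need.

### 1.3 Preliminaries: Gaussian Tools

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\odot$ for the entrywise product, and $\mathrm{nnz}(x)$ for the size of the support of $x$. The functions $\mathrm{ReLU}(t)=\max(t,0)$ and $\mathrm{sgn}$ act entrywise, with $\mathrm{sgn}(0)=+1$. Let $\mathrm{unit}(v)=v/\|v\|$, with $\mathrm{unit}(0)=e_1$. The expression $a=(1\pm\rho)b$ means $|a-b|\le\rho b$. The notation $\widetilde O$ hides logarithmic factors.

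A random variable $X$ has *scale* $\sigma$ if $|X|\le\sigma|g|$ for some standard normal $g$ on the same probability space. Our only concentration tool is the following standard bound, proved in Appendix B.

**Lemma 1 (Averages of products).** *Let $X,Y$ have scales $\sigma,\sigma'$ and arbitrary dependence. If $(X_i,Y_i)_{i\le n}$ are independent copies of $(X,Y)$ and $0<\eta\le1$, then*
$$\Pr\Big[\Big|\frac1n\sum_{i=1}^nX_iY_i-\mathbb E[XY]\Big|>\eta\sigma\sigma'\Big]\le2e^{-n\eta^2/32}.$$

We also use two classical identities [6, 8], whose derivation is recalled in Appendix B. For unit vectors $u,v$ at angle $\theta$ and a standard Gaussian vector $w$,
$$\Pr\big[\mathrm{sgn}\langle w,u\rangle\ne\mathrm{sgn}\langle w,v\rangle\big]=\frac\theta\pi,\tag{1}$$
$$2\,\mathbb E\big[\mathrm{ReLU}(\langle w,u\rangle)\,\mathrm{ReLU}(\langle w,v\rangle)\big]=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.\tag{2}$$

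## 2 ReLU Neural Tangent Kernel

We work with the kernel of [17, Definition 1], in lighter notation.

**Definition 1 (ReLU-NTK).** The arc-cosine kernels are given, for $\theta\in[0,\pi]$, by
$$\kappa_0(\cos\theta)=1-\frac\theta\pi,\qquad\kappa_1(\cos\theta)=\frac{\sin\theta+(\pi-\theta)\cos\theta}{\pi}.$$
For nonzero $y,z\in\mathbb R^d$, set $K_0=\alpha_0=\frac{\langle y,z\rangle}{\|y\|\|z\|}$ and, for $\ell\ge1$,
$$\alpha_\ell=\kappa_1(\alpha_{\ell-1}),\qquad K_\ell=\kappa_0(\alpha_{\ell-1})\,K_{\ell-1}+\alpha_\ell.\tag{3}$$
The depth-$L$ NTK is $\Theta^{(L)}_{\tt ntk}(y,z)=\|y\|\|z\|\,K_L$. It is zero if $y$ or $z$ is zero.

Both kernels increase from $0$ to $1$ on $[-1,1]$, and $\kappa_1'=\kappa_0$. In particular, $\alpha_\ell\ge0$ for $\ell\ge1$, and $\alpha_\ell\ge\kappa_1(0)=1/\pi$ for $\ell\ge2$.

The next lemma, proved in Appendix A, shows that it suffices to estimate $K_L$ with additive error $O(\varepsilon L)$.

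**Lemma 2 (Linear growth).** *For all $L\ge2$ and $\alpha_0\in[-1,1]$, we have $K_L\ge(L+1)/30$.*

The proof in [17] uses the same bound with $9$ in place of $30$. That constant needs a harmless adjustment, since $K_2=1/\pi<1/3$ when $\alpha_0=-1$.

## 3 Sketching the NTK with Sign Flips

Algorithm 1 maintains two vectors that mirror the two recursions in (3). The unit vector $\phi^{(\ell)}$ tracks $\alpha_\ell$, and the feature vector $\psi^{(\ell)}$ tracks $K_\ell$.

---

**Algorithm 1: Sign-flip sketch for the ReLU NTK**

*Parameters.* Given $L,\varepsilon,\delta$, set
$$\rho=\frac{\varepsilon}{90},\qquad\eta=\frac{\rho}{16L},\qquad s=\Big\lceil\frac{32}{\rho^2}\ln\frac4\delta\Big\rceil,\qquad m=\Big\lceil\frac{32}{\eta^2}\ln\frac{20L}\delta\Big\rceil.$$
Let $m_0=d$ and $m_1=\dots=m_L=m$.

*Randomness, shared by all inputs.* Draw independent matrices with i.i.d. $\mathcal N(0,1)$ entries:
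$$W_\ell\in\mathbb R^{m\times m_{\ell-1}},\quad V_\ell\in\mathbb R^{s\times m_{\ell-1}}\quad(1\le\ell\le L),\qquad G_\ell\in\mathbb R^{s\times m_\ell}\quad(0\le\ell\le L).$$
Then replace each row of each $V_\ell$ by zero, independently with probability $1/2$.

*On input $x\in\mathbb R^d$:*

1. If $x=0$, return $0$. Otherwise set $\phi^{(0)}(x)=x/\|x\|$ and $\psi^{(0)}(x)=G_0\,\phi^{(0)}(x)$.
2. For $\ell=1,\dots,L$, set
$$\phi^{(\ell)}(x)=\mathrm{unit}\big(\mathrm{ReLU}(W_\ell\,\phi^{(\ell-1)}(x))\big),$$
$$\psi^{(\ell)}(x)=\mathrm{sgn}\big(V_\ell\,\phi^{(\ell-1)}(x)\big)\odot\psi^{(\ell-1)}(x)+G_\ell\,\phi^{(\ell)}(x).$$
3. Return $\Psi(x)=\|x\|\,\psi^{(L)}(x)/\sqrt s$.

---

As usual, we take $\varepsilon\le1$ and $\delta\le1/2$. The guarantee for larger values follows from these cases.

**Theorem 1.** *Let $d\ge1$, $L\ge2$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. The random map $\Psi:\mathbb R^d\to\mathbb R^s$ of Algorithm 1 has dimension $s=O\big(\frac1{\varepsilon^2}\log\frac1\delta\big)$ and the following properties.*

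1. *For all $y,z\in\mathbb R^d$,*
$$\Pr\Big[\big|\langle\Psi(y),\Psi(z)\rangle-\Theta^{(L)}_{\tt ntk}(y,z)\big|\le\varepsilon\,\Theta^{(L)}_{\tt ntk}(y,z)\Big]\ge1-\delta.$$
2. *For all $x\in\mathbb R^d$, evaluating $\Psi(x)$ takes time*
$$O\Big(\frac{L^5}{\varepsilon^4}\log^2\frac L\delta+\frac{L^2}{\varepsilon^2}\log\frac L\delta\cdot\mathrm{nnz}(x)\Big).$$

Appendix C contains the proof. The dimension and the first property are those of [17, Theorem 1]. The runtime there is
$$O\Big(\frac{L^{11}}{\varepsilon^{6.7}}\log^3\frac L{\varepsilon\delta}+\frac{L^3}{\varepsilon^2}\log\frac L{\varepsilon\delta}\cdot\mathrm{nnz}(x)\Big),$$
which is larger in both terms. Hence Theorem 1 implies that result.

## 4 Discussion and Conclusion

Pairwise approximation of the ReLU NTK does not require a general sketch for tensor products. The recursion only ever multiplies by $\kappa_0$, and this kernel has features that are signs. The remaining error comes from the finite width of the network, and concavity keeps it from being amplified.

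**Limitations.** We treat the fully-connected theorem only. The separate results of [17] on spectral approximation and on the convolutional NTK are not reproved here. We have not optimized constants or run experiments.

## A ReLU-NTK Lower Bound

*Proof of Lemma 2:* Let $\theta_\ell=\arccos\alpha_\ell$ and $p_\ell=\theta_\ell/\pi=1-\kappa_0(\alpha_\ell)$. We first show that
$$p_\ell\le\frac3{\ell+1}\qquad(\ell\ge1).\tag{4}$$
For $\ell\ge1$, both $\theta=\theta_\ell$ and $\theta'=\theta_{\ell+1}$ lie in $[0,\pi/2]$, where cosine and sine are concave. If $\theta>0$, then
$$(\theta-\theta')\sin\theta\;\ge\;\cos\theta'-\cos\theta=\frac{\sin\theta-\theta\cos\theta}\pi=\frac1\pi\int_0^\theta r\sin r\,dr\;\ge\;\frac{\theta^2\sin\theta}{3\pi},$$
where the last step uses $\sin r\ge\frac r\theta\sin\theta$. Thus $p_{\ell+1}\le p_\ell-p_\ell^2/3$, which also holds when $\theta=0$. The function $p-p^2/3$ increases on $[0,3/2]$, and $\frac3n-\frac3{n^2}\le\frac3{n+1}$. So (4) follows by induction from $p_1\le1/2$.

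Now we induct on the depth. The term $\kappa_0(\alpha_0)\alpha_0$ is negative only if $\theta_0>\pi/2$. In that case its absolute value is at most $(\pi-\theta_0)(\theta_0-\pi/2)/\pi\le\pi/16$. Hence $K_1\ge-\pi/16$, and
$$K_2\ge-\frac\pi{16}+\frac1\pi>\frac3{30}.$$
If $\ell\ge2$ and $K_\ell\ge(\ell+1)/30$, then (3) and (4) give
$$K_{\ell+1}\ge(1-p_\ell)\frac{\ell+1}{30}+\frac1\pi\ge\frac{\ell-2}{30}+\frac1\pi\ge\frac{\ell+2}{30}.\qquad\blacksquare$$

## B Gaussian Preliminaries

*Proof of Lemma 1:* The claim is trivial if $\sigma\sigma'=0$, so rescale to $\sigma=\sigma'=1$. By Cauchy–Schwarz, $Z=XY$ satisfies $\mathbb E|Z|^k\le\mathbb E[g^{2k}]=(2k-1)!!\le2^kk!$. For $|\lambda|\le1/4$ it follows that
$$\mathbb E\,e^{\lambda Z}\le1+\lambda\,\mathbb EZ+\sum_{k\ge2}(2|\lambda|)^k\le\exp\big(\lambda\,\mathbb EZ+8\lambda^2\big).$$
Markov's inequality with $\lambda=\pm\eta/16$ bounds each tail of the average by $e^{n(8\lambda^2-|\lambda|\eta)}=e^{-n\eta^2/32}$. $\blacksquare$

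*Proof of (1) and (2):* The pair $(\langle w,u\rangle,\langle w,v\rangle)$ has the law of $(R\cos\beta,R\cos(\beta-\theta))$. Here $\beta$ is a uniform angle, and $R>0$ is independent of $\beta$ with $\mathbb ER^2=2$. The signs differ on two arcs of length $\theta$, which gives (1). The left side of (2) equals
$$\frac2\pi\int_{\theta-\pi/2}^{\pi/2}\cos\beta\,\cos(\beta-\theta)\,d\beta=\frac{\sin\theta+(\pi-\theta)\cos\theta}\pi.\qquad\blacksquare$$

## C Sign-Flip Sketch: Claims and Invariants

We begin by rewriting the arc-cosine kernels in the variable $t=1-\alpha$:
$$f_0(t)=1-\kappa_0(1-t),\qquad f_1(t)=1-\kappa_1(1-t).$$
Both functions vanish at $0$, and their derivatives are
$$f_0'(t)=\frac1{\pi\sqrt{t(2-t)}},\qquad f_1'(t)=\kappa_0(1-t).$$
So $f_0$ is increasing and concave on $[0,1]$, and $f_1$ is increasing and concave on $[0,2]$. Since $f_1(2)=1$, concavity also gives $f_1(t)\ge t/2$.

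**Lemma 3 (Relative errors do not grow).** *Let $f$ be increasing and concave on $[0,T]$, with $f(0)=0$. If $t,t'\in[0,T]$ and $t'=(1\pm r)t$, then $f(t')=(1\pm r)f(t)$.*

*Proof of Lemma 3:* The case $t=0$ is trivial. Otherwise $f(t')$ lies between $f(t)$ and $\frac{t'}tf(t)$, because $f$ is increasing and $f(x)/x$ is nonincreasing. $\blacksquare$

Next we show that one random layer computes $f_1$ up to a small relative error.

**Lemma 4 (One ReLU layer).** *Let $u,v$ be unit vectors, let $0<\eta\le1/64$, and let $W$ have $m$ independent standard Gaussian rows. With probability at least $1-10e^{-m\eta^2/32}$,*
$$1-\big\langle\mathrm{unit}(\mathrm{ReLU}(Wu)),\,\mathrm{unit}(\mathrm{ReLU}(Wv))\big\rangle=(1\pm8\eta)\,f_1\big(1-\langle u,v\rangle\big).$$

*Proof of Lemma 4:* Put $\tau=f_1(1-\langle u,v\rangle)$. Then $\|u-v\|^2=2(1-\langle u,v\rangle)\le4\tau$. For a standard Gaussian vector $w$, let
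$$X=\sqrt2\,\mathrm{ReLU}(\langle w,u\rangle),\qquad Y=\sqrt2\,\mathrm{ReLU}(\langle w,v\rangle),\qquad D=X-Y.$$
The variables $X$ and $Y$ have scale $\sqrt2$. Since $|D|\le\sqrt2\,|\langle w,u-v\rangle|$, the variable $D$ has scale $\sqrt{8\tau}$. By (2), $\mathbb EX^2=\mathbb EY^2=1$ and $\mathbb ED^2=2\tau$.

Let $a=\sqrt{2/m}\,\mathrm{ReLU}(Wu)$ and $b=\sqrt{2/m}\,\mathrm{ReLU}(Wv)$. Apply Lemma 1 to the five products $X^2$, $Y^2$, $D^2$, $DX$ and $DY$, and note that $DX+DY=X^2-Y^2$ has mean zero. With the stated probability,
$$\|a\|^2,\|b\|^2\in[1-2\eta,1+2\eta],\qquad\big|\|a-b\|^2-2\tau\big|\le8\eta\tau,\qquad\big|\|a\|^2-\|b\|^2\big|\le8\eta\sqrt\tau.$$
As $\|a\|+\|b\|\ge1$, the last bound gives $(\|a\|-\|b\|)^2\le64\eta^2\tau\le\eta\tau$. Therefore
$$1-\frac{\langle a,b\rangle}{\|a\|\|b\|}=\frac{\|a-b\|^2-(\|a\|-\|b\|)^2}{2\|a\|\|b\|}=\frac{1\pm5\eta}{1\pm2\eta}\,\tau=(1\pm8\eta)\,\tau.\qquad\blacksquare$$

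From now on, fix nonzero $y,z\in\mathbb R^d$ and the parameters of Algorithm 1. The finite-width counterparts of the quantities in (3) are
$$\hat\alpha_\ell=\big\langle\phi^{(\ell)}(y),\phi^{(\ell)}(z)\big\rangle,\qquad\hat K_0=\hat\alpha_0,\qquad\hat K_\ell=\kappa_0(\hat\alpha_{\ell-1})\,\hat K_{\ell-1}+\hat\alpha_\ell.\tag{5}$$
They depend only on $W_1,\dots,W_L$. Clearly $\hat\alpha_0=\alpha_0$ and $|\hat K_\ell|\le\ell+1$. Also $\hat\alpha_\ell\in[0,1]$ for $\ell\ge1$, because $\phi^{(\ell)}$ then has nonnegative entries.

**Lemma 5 (Invariants of the network).** *With probability at least $1-\delta/2$, the following hold for all $0\le\ell\le L$:*

1. $1-\hat\alpha_\ell=(1\pm16\eta\ell)(1-\alpha_\ell)$;
2. $|\hat K_\ell-K_\ell|\le\rho(L+\ell)$.

*Proof of Lemma 5:* Apply Lemma 4 to each layer, conditionally on the earlier ones. Except with probability $10Le^{-m\eta^2/32}\le\delta/2$,
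$$1-\hat\alpha_{\ell+1}=(1\pm8\eta)\,f_1(1-\hat\alpha_\ell)\qquad\text{for all }0\le\ell<L.$$
On this event we induct on $\ell$. There is no error at $\ell=0$. Suppose both invariants hold for some $\ell<L$, and note that $16\eta\ell\le\rho\le1$.

For the first invariant, Lemma 3 gives $f_1(1-\hat\alpha_\ell)=(1\pm16\eta\ell)(1-\alpha_{\ell+1})$. The relative error of $1-\hat\alpha_{\ell+1}$ is therefore at most
$$16\eta\ell+8\eta(1+16\eta\ell)\le16\eta(\ell+1).$$
In particular, $|\hat\alpha_{\ell+1}-\alpha_{\ell+1}|\le\rho$.

For the second invariant, let $p=f_0(1-\alpha_\ell)\in[0,1]$ and $\hat p=f_0(1-\hat\alpha_\ell)$. Then $|\hat p-p|\le\rho p$. Indeed, the two are equal if $\ell=0$, and Lemma 3 applies on $[0,1]$ if $\ell\ge1$. Subtracting (3) from (5) gives
$$\hat K_{\ell+1}-K_{\ell+1}=(1-p)(\hat K_\ell-K_\ell)+(p-\hat p)\hat K_\ell+(\hat\alpha_{\ell+1}-\alpha_{\ell+1}).$$
Since $|\hat K_\ell|\le L$, we conclude that
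$$|\hat K_{\ell+1}-K_{\ell+1}|\le(1-p)\,\rho(L+\ell)+p\,\rho L+\rho\le\rho(L+\ell+1).\qquad\blacksquare$$

It remains to see that the features estimate $\hat K_L$. The relevant invariants are exact.

**Lemma 6 (Invariants of the features).** *Condition on any values of $W_1,\dots,W_L$. For each $0\le\ell\le L$, the pairs $\big(\psi_i^{(\ell)}(y),\psi_i^{(\ell)}(z)\big)$, $i=1,\dots,s$, are i.i.d. Each member of a pair has law $\mathcal N(0,\ell+1)$, and*
$$\mathbb E\big[\psi_i^{(\ell)}(y)\,\psi_i^{(\ell)}(z)\big]=\hat K_\ell.$$

*Proof of Lemma 6:* The $i$-th pair is a fixed function of the $i$-th rows of the matrices $V_j$ and $G_j$, so the pairs are i.i.d. The other claims are immediate for $\ell=0$. For $\ell\ge1$, let $v$ and $g$ be the $i$-th rows of $V_\ell$ and $G_\ell$. Then
$$\psi_i^{(\ell)}(x)=\xi(x)\,\psi_i^{(\ell-1)}(x)+\gamma(x),\qquad\xi(x)=\mathrm{sgn}\langle v,\phi^{(\ell-1)}(x)\rangle,\qquad\gamma(x)=\langle g,\phi^{(\ell)}(x)\rangle,$$
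and the random functions $\xi$, $\psi_i^{(\ell-1)}$ and $\gamma$ are independent.

By induction, $\psi_i^{(\ell-1)}(x)\sim\mathcal N(0,\ell)$ for $x\in\{y,z\}$. Multiplying by an independent sign preserves this law, and adding $\gamma(x)\sim\mathcal N(0,1)$ gives $\mathcal N(0,\ell+1)$.

The row $v$ is zero with probability $1/2$ and standard Gaussian otherwise. So by (1),
$$\mathbb E[\xi(y)\xi(z)]=\frac12+\frac12\Big(1-\frac2\pi\arccos\hat\alpha_{\ell-1}\Big)=\kappa_0(\hat\alpha_{\ell-1}).$$
Finally, $\gamma$ is centered and $\mathbb E[\gamma(y)\gamma(z)]=\hat\alpha_\ell$. The cross terms vanish, and the expected product is $\kappa_0(\hat\alpha_{\ell-1})\hat K_{\ell-1}+\hat\alpha_\ell=\hat K_\ell$. $\blacksquare$

The two members of a pair need not be jointly normal, but Lemma 1 does not ask for that.

*Proof of Theorem 1:* The first property is trivial if $y$ or $z$ is zero. Otherwise, condition on $W_1,\dots,W_L$. By Lemma 6, we may apply Lemma 1 with both scales equal to $\sqrt{L+1}$. Except with probability $2e^{-s\rho^2/32}\le\delta/2$,
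$$\Big|\tfrac1s\big\langle\psi^{(L)}(y),\psi^{(L)}(z)\big\rangle-\hat K_L\Big|\le\rho(L+1).$$
By Lemma 5, $|\hat K_L-K_L|\le2\rho L$ except with probability $\delta/2$. Hence, with probability at least $1-\delta$,
$$\Big|\tfrac1s\big\langle\psi^{(L)}(y),\psi^{(L)}(z)\big\rangle-K_L\Big|\le3\rho(L+1)=\varepsilon\,\frac{L+1}{30}\le\varepsilon K_L,$$
where the last step is Lemma 2. Multiplying by $\|y\|\|z\|$ proves the first property.

**Runtime analysis:** Note that $s\le m$. Only $G_0$, $V_1$ and $W_1$ act on the input, and only their columns in the support of $x$ are read. This costs $O(m\cdot\mathrm{nnz}(x))$. The remaining work is dominated by $O(L)$ matrix-vector products, each of cost $O(m^2)$. Substituting $m=O\big(\frac{L^2}{\varepsilon^2}\log\frac L\delta\big)$ into $O(Lm^2+m\cdot\mathrm{nnz}(x))$ gives the second property. At unit cost per sample, the same bound also covers drawing the matrices, since each column can be drawn and stored when it is first read. $\blacksquare$
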